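\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A necessary and sufficient condition for continuity of random wavelet series and Poisson wavelet expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a sparse wavelet prior generates continuous functions. For a wavelet series with independent coefficients that have an arbitrary common law at each level, we give an explicit necessary and sufficient condition in terms of the quantiles of these laws. No moment, tail or symmetry assumption is made, and the condition does not depend on the wavelet. If it holds, the series converges absolutely and uniformly, and its expected supremum is determined up to constant factors. If it fails, the series is unbounded on every interval. The same condition governs Poisson expansions in a continuous wavelet dictionary, for any joint intensity of scales and amplitudes. For the sparsest priors the threshold involves the iterated logarithm $\log^*$, even when the nonzero coefficients are Gaussian. As an application, we show that the condition decides whether the posterior in the Gaussian sequence model is consistent in the uniform norm.
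\end{abstract}

\section{Introduction}

In Bayesian wavelet regression one observes $Y_i=f(i/n)+\varepsilon_i$ and describes the unknown function by a random expansion. In the model of Abramovich, Sapatinas and Silverman \cite{ASS98}, each wavelet coefficient at level $j$ is nonzero with probability $\pi_j$, and is then drawn from a distribution $H$ scaled by $\tau_j$. In its overcomplete version \cite{ASS00}, the scales and locations of the wavelets form a Poisson process; see also \cite{WCT}. Since the likelihood involves point values of $f$, a basic question about such a prior is whether its draws are continuous, or at least bounded.

The regularity of these priors has mainly been measured in Besov spaces. The Gaussian case was treated in \cite{ASS98,ASS00}. Bochkina \cite{Boch} allowed general $\pi_j,\tau_j$ under moment or extreme value assumptions on $H$, and Horst, Jahn and Voigtlaender \cite{HJV} considered series on $\R^d$. Two problems are singled out in \cite{Boch}: to find a condition on the hyperparameters and $H$ jointly, and to treat norms of supremum type in the general Poisson model. The multifractal studies of these two types of series \cite{AJ,SS} are carried out under assumptions that already imply H\"older continuity.

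Besov norms cannot decide continuity, because the uniform norm is not determined by the sizes of the wavelet coefficients. For random Fourier series the problem was solved by Marcus and Pisier \cite{MP}, and for arbitrary independent symmetric coefficients by Talagrand \cite[Chapter 7]{Tal}. Esser, Jaffard and Vedel \cite{EJV} showed that wavelet series behave quite differently, and gave sufficient conditions and counterexamples. The closest exact criteria we know concern sums of independent weights along the rays of a tree. Han, Qiu and Wang \cite{HQW} treat Gaussian weights with arbitrary variance in each generation, and Zhang \cite{Zha}, following \cite{AHS}, treats one fixed law discounted geometrically. Weighted sums of random arcs were studied by Fan and Kahane \cite{FK}. For general infinitely divisible processes there are sufficient conditions \cite{MR} and characterisations through the existence of decompositions or covers \cite{BM,PP}, which are not conditions that can be read off from the law of a coefficient.

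The aim of this paper is to solve the continuity problem for both wavelet models, with arbitrary distributions. This answers the two questions of \cite{Boch} for the uniform norm and for the spaces $C^m$. The criterion is the finiteness of two quantities, $\A$ and $\B$, defined in \eqref{eq:A} and \eqref{eq:B}. The first measures how moderately large coefficients from many levels can accumulate at one point. The second measures how rare large coefficients can be found one beneath another, possibly after very long gaps. Neither can be omitted. An alternative between continuity and unboundedness on every interval is familiar for stationary processes \cite{Bel,CNR}; the contribution here is to decide which case occurs.

Section~\ref{sec:model} defines the orthogonal model. Section~\ref{sec:simple} describes the answer for the usual parametrisation, and Section~\ref{sec:general} contains the main theorem. Section~\ref{sec:reg} concerns the posterior distribution and Section~\ref{sec:cwt} the Poisson model. All proofs are in the appendices.

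\section{Wavelet expansions and the uniform norm}\label{sec:model}

\subsection{Orthogonal wavelet transform}

We work on $\T=\R/\Z$ and write $\|\cdot\|$ for the supremum norm. For a function $g$ on $\R$ put
\[
g_{(a,b)}(x)=\sum_{l\in\Z}g(a(x+l-b)),\qquad g_{[jk]}=g_{(2^j,\,k2^{-j})}.
\]

\noindent{\bf Assumption W.} {\it The real function $\psi\not\equiv0$ is uniformly H\"older continuous with some positive exponent, and $|\psi(x)|\le C(1+|x|)^{-1-\epsilon}$ for some $\epsilon>0$.}
\medskip

In the orthogonal model, $\psi$ is also the orthonormal wavelet of a multiresolution analysis whose scaling function has the same decay. This includes the continuous Daubechies wavelets, spline wavelets and Meyer wavelets. The only consequence that we use in the main theorem is that $\Psi=\sum_{k\in\Z}\psi(\cdot-k)$ satisfies
\begin{equation}\label{eq:Psi}
\Psi\not\equiv0,\qquad \Psi(x+1/2)=-\Psi(x).
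\end{equation}
Indeed, $\int_0^1\Psi^2=1$ by orthonormality, and $\hat\psi(4\pi l)=0$ for all $l\in\Z$.

\subsection{Probability model}

Let $\psi_{jk}=2^{j/2}\psi_{[jk]}$ and consider
\begin{equation}\label{eq:series}
f=\sum_{j\ge j_0}f_j,\qquad f_j=\sum_{k=0}^{2^j-1}w_{jk}\psi_{jk}=\sum_{k=0}^{2^j-1}X_{jk}\psi_{[jk]},\qquad X_{jk}=2^{j/2}w_{jk}.
\end{equation}
The amplitudes $X_{jk}$ are independent, and those at level $j$ have the law of a real random variable $X_j$. These laws are arbitrary. Finitely many levels have no effect on continuity, so we fix $j_0$ sufficiently large, depending only on $\psi$. The prior of \cite{ASS98,Boch} is the case
\begin{equation}\label{eq:prior}
w_{jk}=0\ \text{ with probability }1-\pi_j,\qquad w_{jk}\overset{d}{=}\tau_j\xi\ \text{ otherwise},
\end{equation}
where $\xi\sim H$ has no atom at zero. Throughout, $c$ and $C$ are positive constants that may change from line to line.

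\subsection{Boundedness}

To make negative statements independent of the way the series is summed, we use a generous notion of boundedness.

\begin{definition}\label{def:bdd}
A series $\sum_jf_j$ is \emph{bounded on an open arc} $I$ if its partial sums are uniformly bounded on $I$, or converge on $I$ in measure to a bounded function, or converge on $I$ as distributions to a bounded function. It is \emph{nowhere bounded} if there is no such arc.
\end{definition}

By Baire's theorem, a nowhere bounded series of continuous functions diverges on a dense $G_\delta$ set.

\section{Orthogonal wavelet transform with simple parametrisation}\label{sec:simple}

Let $e_0=1$, $e_{n+1}=2^{e_n}$, and $\log^*j=\min\{n:e_n\ge j\}$.

\begin{theorem}\label{th:simple}
Consider the prior \eqref{eq:prior}. In each case below, the series \eqref{eq:series} almost surely converges uniformly if the displayed condition holds, and is almost surely nowhere bounded otherwise.
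\begin{enumerate}
\item Let $\tau_j^2=C_12^{-\alpha j}$ and $\pi_j=\min(1,C_22^{-\beta j})$, with any $H$. The condition is
\[
\begin{array}{ll}
\alpha>1\ \text{ and }\ \E|\xi|^{2(1-\beta)/(\alpha-1)}<\infty, & \text{if } 0\le\beta<1,\\[2pt]
\alpha>1\ \text{ and }\ \E\log(1+|\xi|)<\infty, & \text{if }\beta=1.
\end{array}
\]
\item Let $\tau_j=2^{-j/2}\sigma_j$ and $\pi_j=2^{-\beta j}$, with $\sigma_j$ nonincreasing, and let $-\log\PP(|\xi|>x)\asymp x^m$ as $x\to\infty$, where $m\ge1$. If $\beta=1$, suppose that $s_j=\sigma_j(\log j)^{1/m}$ is nonincreasing. The condition is
\[
\sum_j\sigma_j<\infty\ \ (\beta=0),\qquad
\sum_jj^{1/m-1}\sigma_j<\infty\ \ (0<\beta<1),\qquad
\sum_ns_{e_n}<\infty\ \ (\beta=1).
\]
\end{enumerate}
\end{theorem}

For $\beta=0$, part 1 is the wavelet counterpart of the result of \cite{Zha}, and the normal case of part 2 is the counterpart of the criterion in \cite{HQW}. For normal $H$, the sufficient condition of \cite{EJV} reads $\sum_j\sqrt j\,\sigma_j<\infty$.

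\begin{example}\label{ex:logstar}
Let $H$ be normal and $\pi_j=2^{-j}$, so that each level has on average one nonzero coefficient. If
\[
\tau_j=\frac{2^{-j/2}}{\sqrt{\log j}\,(\log^*j)^{\gamma}},
\]
then $f$ is almost surely continuous for $\gamma>1$ and almost surely nowhere bounded for $0\le\gamma\le1$.
\end{example}

\section{General case, orthogonal wavelet transform}\label{sec:general}

\subsection{Regularity properties}

Put $T_j(t)=\PP(|X_j|>t)$ for $t\ge0$, with $T_j=0$ for $1\le j<j_0$. For $u\ge0$ and integers $0\le i<J$ define
\[
Q_j(u)=\min\{t\ge0:T_j(t)\le2^{-u}\},\qquad
L(i,J)=\min\Big\{t\ge0:\sum_{i<j\le J}2^{j-i}T_j(t)\le1\Big\}.
\]
Thus $Q_j(u)$ is an upper quantile of $|X_j|$. The number $L(i,J)$ is the typical size of the largest amplitude that lies beneath a given dyadic interval of length $2^{-i}$ and has its level in the \emph{window} $(i,J]$. Set
\begin{align}
\A&=\sup\Big\{\sum_{j\ge1}Q_j(u_j):\ u_j\ge0,\ \ u_1+\dots+u_J\le J\text{ for all }J\Big\},\label{eq:A}\\
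\B&=\sup\Big\{\sum_{r\ge1}L(i_{r-1},i_r):\ 0\le i_0<i_1<i_2<\cdots\Big\}.\label{eq:B}
\end{align}
The constraint in \eqref{eq:A} reflects that an event of probability $2^{-J}$ can be found among $2^J$ locations. Finally, let
\[
N(t)=\sum_j2^jT_j(t),\qquad \M=\int_0^\infty\min\{1,N(t)\}\,dt,\qquad \Gamma=\A+\B+\M .
\]
Here $N(t)$ is the expected number of amplitudes larger than $t$ in modulus, and $\M\asymp\E\sup_{j,k}|X_{jk}|$.

\begin{theorem}\label{th:main}
Consider the series \eqref{eq:series}, with arbitrary laws of the $X_j$.
\begin{enumerate}
\item If $\A+\B<\infty$, then almost surely $\sum_j\sum_k|w_{jk}\psi_{jk}|$ converges uniformly, and in particular $f$ is continuous. Moreover
\begin{equation}\label{eq:twosided}
c\,\Gamma\le\E\|f\|\le C\,\Gamma,
\end{equation}
where $c$ and $C$ depend only on $\psi$.
\item If $\A+\B=\infty$, then almost surely the series is nowhere bounded.
\end{enumerate}
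\end{theorem}

Consequently, cancellation between levels never produces continuity, and the choice of wavelet is irrelevant. No prior of this form generates bounded functions with jumps. Since the constants in \eqref{eq:twosided} do not depend on the laws, the estimate also applies uniformly to the truncated priors depending on the sample size that are considered in \cite[Section 5]{Boch}.

\begin{remark}\label{rem:compute}
The quantity $\A$ can be computed block by block. Let $\Lambda_n=\{j:2^n\le j<2^{n+1}\}$ and
\[
a_n=\sup\Big\{\sum_{j\in\Lambda_n}Q_j(u_j):\ u_j\ge0,\ \sum_{j\in\Lambda_n}u_j\le2^{n-1}\Big\},\qquad n\ge0.
\]
By Lemma~\ref{lem:blocks} below, $\A+\B\asymp\sum_na_n+\B$. Two simple tests follow.

If $N(t)=\infty$ for some $t>0$, then for every $i$ there is $J$ with $L(i,J)>t$, so $\B=\infty$.

If $N(t)=O(t^{-\ell})$ as $t\to0$ for some $\ell>0$, then $L(i,J)\le C2^{-i/\ell}$. Hence $\B<\infty$, and $\sum_na_n\le\sum_jQ_j(j/2)\le\sum_jL(\lfloor j/2\rfloor,j)<\infty$.
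\end{remark}

\begin{remark}
Both quantities are needed. In Example~\ref{ex:logstar} we have $\A=0$. Conversely, let $X_j\sim N(0,\sigma_j^2)$, where $\sigma_j=q^{-3/4}$ for $q\le j<q+\sqrt q$ with $q$ a power of $4$, and $\sigma_j=0$ otherwise. The choice $u_j=\sqrt q/2$ gives $a_{2n}\ge c$ for large $n$, so $\A=\infty$. On the other hand $L(i,J)\le C\max_{i<j\le J}\sigma_j\sqrt{j-i}$. The group of levels starting at $q$ therefore contributes at most $Cq^{-1/4}$ to \eqref{eq:B}, and $\B<\infty$.
\end{remark}

\subsection{Derivatives and the modulus of continuity}

Write $\Gamma(Y_j)$ for the quantity $\Gamma$ computed from a sequence $(Y_j)$ in place of $(X_j)$.

\begin{corollary}\label{cor:smooth}
\begin{enumerate}
\item Let $\psi,\psi',\dots,\psi^{(m)}$ satisfy Assumption W. If the variables $2^{jm}X_j$ satisfy $\A+\B<\infty$, then $f\in C^m(\T)$ almost surely. Otherwise, almost surely there is no arc on which the series converges as distributions to a function with bounded $m$th derivative.
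\item Let the wavelet and the scaling function be compactly supported with H\"older continuous derivatives, and let $\A+\B<\infty$. Then, with constants depending only on the wavelet basis, for $J\ge j_0$,
\[
\E\sup_{|x-y|\le2^{-J}}|f(x)-f(y)|\ \asymp\ \Gamma\big(X_j1_{\{j\ge J\}}\big)+\Gamma\big(2^{j-J}X_j1_{\{j<J\}}\big).
\]
\end{enumerate}
\end{corollary}

\section{Application to nonparametric regression}\label{sec:reg}

Consider the sequence form of Gaussian regression,
\[
y_{jk}=w^0_{jk}+n^{-1/2}z_{jk},\qquad j\ge j_0,\quad 0\le k<2^j,
\]
where the $z_{jk}$ are independent standard normal and $f_0=\sum w^0_{jk}\psi_{jk}$. We disregard the finitely many coarse coefficients. Uniform contraction rates are known for particular priors \cite{GN,Cas,HRS}. The next theorem concerns consistency only, but assumes nothing about tails, weights or scales. Put $d_j=2^{j/2}\max_k|w^0_{jk}|$. The condition $\sum_jjd_j<\infty$ holds for every H\"older continuous $f_0$.

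\begin{theorem}\label{th:post}
Suppose that the prior \eqref{eq:series} is carried by $L^2(\T)$, and that each $X_j$ has median zero and support $\R$.
\begin{enumerate}
\item If $\A+\B<\infty$ and $\sum_jjd_j<\infty$, then $\E_{f_0}\Pi(\|f-f_0\|>\epsilon\mid y)\to0$ as $n\to\infty$, for every $\epsilon>0$.
\item If $\A+\B=\infty$, then for every $f_0\in L^2(\T)$ and every $n$ the posterior is almost surely carried by functions that are essentially unbounded on every arc.
\end{enumerate}
\end{theorem}

For the prior \eqref{eq:prior}, the conditions on $X_j$ hold whenever $\pi_j,\tau_j>0$ and $H$ is symmetric with full support.

\section{Continuous wavelet transform}\label{sec:cwt}

\subsection{Probabilistic model}

Let $\psi$ be any function satisfying Assumption W. Let $\mathcal S$ be a Poisson process of triples $(a,b,\omega)\in[2^{j_0},\infty)\times\T\times(\R\setminus\{0\})$ with intensity $\nu(da,d\omega)\,db$. We suppose that each
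\[
\nu_j(d\omega)=2^{-j}\nu\big([2^j,2^{j+1})\times d\omega\big)
\]
is a L\'evy measure, that is, $\int\min(1,\omega^2)\,\nu_j(d\omega)<\infty$. We also suppose that either $\int\psi=0$ or $\nu$ is symmetric in $\omega$. The expansion is
\begin{equation}\label{eq:poisson}
f=\sum_{j\ge j_0}f_j,\qquad f_j=\sum_{(a,b,\omega)\in\mathcal S,\ 2^j\le a<2^{j+1}}\omega\,\psi_{(a,b)} .
\end{equation}
If $\nu_j$ is infinite, $f_j$ is the limit in probability in $C(\T)$, as $\epsilon\to0$, of the sums over $|\omega|>\epsilon$; this limit is shown to exist in Appendix~\ref{app:main}. The model of \cite{ASS00,Boch} has scales of intensity $\mu(a)\,da$ and amplitudes $\omega=a^{1/2}\tau(a)\xi$. Infinite L\'evy measures arise in \cite{WCT}.

\subsection{Regularity properties}

Let $X_j$ be the symmetric infinitely divisible variable with
\begin{equation}\label{eq:ID}
\E e^{i\theta X_j}=\exp\int(\cos\theta\omega-1)\,\nu_j(d\omega),
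\end{equation}
and define $T_j$, $\A$, $\B$ and $\Gamma$ from these variables as in Section~\ref{sec:general}.

\begin{theorem}\label{th:poisson}
If $\A+\B<\infty$, the series $\sum_jf_j$ in \eqref{eq:poisson} almost surely converges uniformly, and \eqref{eq:twosided} holds with constants depending only on $\psi$. If $\A+\B=\infty$, it is almost surely nowhere bounded.
\end{theorem}

\begin{example}
Let $\mu(a)=C_\mu a^{-\beta}$ with $0\le\beta\le1$, and $\tau(a)^2=C_\tau a^{-\alpha}$. Let $N_0$ be the function $N$ of the orthogonal model with the same $\alpha,\beta,H$. Conditioning on the number $r$ of jumps in $X_j$ gives
\[
cN_0(Ct)\le N(t)\le\sum_{r\ge1}\frac{C^r}{(r-1)!}N_0(ct/r).
\]
Part 1 of Theorem~\ref{th:simple} is proved by the two tests in Remark~\ref{rem:compute}, so it holds unchanged in the Poisson model.
\end{example}

\begin{example}
For irregular scales the two models can differ, even with normal $H$. Let $\pi_j=1$ and $\mu=1$, and let the amplitudes at level $j$ be $N(0,\sigma_j^2)$, with $\sigma_j=j^{-3/4}$ if $j$ is a power of $2$ and $\sigma_j=0$ otherwise. The orthogonal series is continuous, because $\sum_j\sqrt j\,\sigma_j<\infty$. In the Poisson model $\PP(X_j>r\sigma_j)\ge c^r/r!$ at the active levels. There $Q_j(j/2)\ge cj^{1/4}/\log j$ for large $j$, so the expansion is nowhere bounded.
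\end{example}

\section{Discussion}

For both models, continuity is decided by the one-dimensional laws of the $X_j$, through the same two quantities. Theorem~\ref{th:post} gives a precise form, for the uniform norm, to the view expressed in \cite{Boch} that the a priori regularity determines what can be estimated.

Our arguments use that the law of a coefficient does not depend on its location. They do not cover the randomisations of an arbitrary fixed function studied in \cite{EJV}. We also make no claim about posterior consistency at continuous functions with $\sum_jjd_j=\infty$.

\appendix

\section{The upper bound}\label{app:upper}

In Appendices \ref{app:upper} and \ref{app:lower}, $(T_j)_{j\ge1}$ is any sequence of tail functions. We repeatedly use the following \emph{packing} fact. Finitely many nonnegative numbers, each at most $h$ and with total at most $s$, can be split into at most $2s/h+1$ groups with sums at most $h$. To see this, merge groups for as long as possible; at the end, at most one group has sum at most $h/2$.

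\begin{lemma}\label{lem:blocks}
For $(u_j)$ as in \eqref{eq:A}, we have $\sum_{j:\,u_j>j/16}Q_j(u_j)\le16\B$. Moreover $\sum_na_n\le\A\le9\sum_na_n+16\B$.
\end{lemma}

\begin{proof}
To each $j$ with $u_j>j/16$ attach the window $(i,j]$ with $i=\lfloor j-u_j\rfloor\ge0$. Then $Q_j(u_j)\le Q_j(j-i)\le L(i,j)$. Suppose that a level $l$ belongs to $r$ of these windows, and let $j$ be the largest of their right ends. All the right ends are at least $l$, so
\[
l>j-u_j\ge\sum_{j'<j}u_{j'}\ge(r-1)l/16,
\]
and $r\le16$. Any finite subfamily of the windows therefore splits into 16 families of disjoint windows, each contributing at most $\B$.

In $\Lambda_n$ the remaining $u_j$ are at most $2^{n-1}$ and have total at most $2^{n+1}$. By packing they contribute at most $9a_n$. Finally, if $\sum_{j\in\Lambda_n}u_j\le2^{n-1}$ for all $n$, then $(u_j)$ satisfies the constraint in \eqref{eq:A}. This gives $\sum_na_n\le\A$.
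\end{proof}

\begin{proposition}\label{prop:upper}
Let $K\ge1$, and let $\zeta_{jk}\ge0$ be independent with $\PP(\zeta_{jk}>t)\le KT_j(t)$ for all $t\ge0$. Let $g\ge0$ satisfy $\|g\|_*=\sum_{r\in\Z}\sup_{[r,r+1)}g<\infty$. If $\A+\B<\infty$, then $\sum_j\sum_k\zeta_{jk}g_{[jk]}$ almost surely converges uniformly, and its expected supremum is at most $C\|g\|_*\Gamma$, where $C$ depends only on $K$.
\end{proposition}

\begin{proof}
1. \emph{Reductions.} Divide all variables by an arbitrary number larger than $\A+\B$. It then suffices to assume $\A+\B\le1$ and prove the bound $C\|g\|_*(1+\M)$. Since $L(0,J)\le1$ for all $J$, we have $N(1)\le1$. Thus almost surely only finitely many $\zeta_{jk}$ exceed 1, and
\[
\E\sum_{j,k}(\zeta_{jk}-1)_+\le K\int_1^\infty N(t)\,dt\le K\M .
\]
As $\|g_{[jk]}\|\le\|g\|_*$, we may assume $\zeta_{jk}\le1$.

Let $I_{jk}=[k2^{-j},(k+1)2^{-j})$, with $k$ taken modulo $2^j$. Then $g_{[jk]}\le\sum_r(\sup_{[r,r+1)}g)1_{I_{j,k+r}}$, and the hypothesis is invariant under shifts of $k$. Write $\zeta_j(x)=\zeta_{jk}$ for $x\in I_{jk}$. By dominated convergence in $r$, it is enough to show that $\sum_j\zeta_j(x)$ almost surely converges uniformly, with expected supremum at most $C$.

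2. \emph{Light levels.} Realise $\zeta_{jk}$ as its upper $U_{jk}$-quantile, with independent uniform $U_{jk}$. Then $\zeta_{jk}\le Q_j(V_{jk})$, where $V_{jk}=\log_2(K/U_{jk})$ and $\E2^{V_{jk}/2}=2\sqrt K$. Define $V_j(x)$ in the same way as $\zeta_j(x)$, and put
\[
Y=\sup_{J\ge1}\sup_x\frac1J\sum_{j\le J}V_j(x).
\]
A union bound gives $\PP(Y>y)\le\sum_{J\ge1}(4\sqrt K\,2^{-y/2})^J$, so $\E Y\le C$. Call $j$ \emph{light} at $x$ if $V_j(x)\le j/4$, and \emph{heavy} otherwise. In $\Lambda_n$ the light values $V_j(x)$ are at most $2^{n-1}$ and have total at most $2^{n+1}Y$. By packing,
\[
\sum_{j\in\Lambda_n,\ j\text{ light}}\zeta_j(x)\le(8Y+1)a_n .
\]
Since $\sum_na_n\le1$, the light levels have the required properties.

3. \emph{Exceptional coefficients.} Let $\Phi(J)$ be the supremum in \eqref{eq:B} over finite sequences contained in $[0,J]$, with $\Phi(0)=0$. Then $\Phi(l)+L(l,j)\le\Phi(j)\le1$ for $l<j$. Put
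\[
\delta_l=\Phi(l)-\Phi(l-1)+2^{-l},\qquad \Delta(l,j)=\delta_{l+1}+\dots+\delta_j .
\]
We have $\sum_{l\ge1}\delta_l\le2$, and for $0\le l<j$ we have $L(l,j)\le\Delta(l,j)$ and $2^{-l-1}\le\Delta(l,j)\le2$.

Fix $l\ge0$. Call $I_{jk}$ \emph{$l$-exceptional} if $j>l$ and $\zeta_{jk}>2\Delta(l,j)$. This has probability at most $p_j=KT_j(2\Delta(l,j))$. Sort the levels $j>l$ into $l+3$ classes according to the power of two $h$ with $h/2<\Delta(l,j)\le h$. For $j$ in a class, $p_j\le KT_j(h)$. For every $J$ in the class, $L(l,J)\le h$, so $\sum_{l<j\le J}2^jT_j(h)\le2^l$. Hence
\begin{equation}\label{eq:count}
\sum_{j>l}2^jp_j\le K(l+3)2^l .
\end{equation}
In particular there are almost surely finitely many $l$-exceptional intervals.

Let $Z_l$ be the largest number of $l$-exceptional intervals of levels $j>3l$ with a common point. It is at most one plus the number of nested pairs of such intervals. By independence and \eqref{eq:count},
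\[
\E Z_l\le1+\sum_{3l<j<j'}2^{j'}p_jp_{j'}\le1+2^{-3l}\{K(l+3)2^l\}^2\le C .
\]

4. \emph{Heavy levels.} For every $j,k$,
\[
\zeta_{jk}\le1\{I_{jk}\text{ is $0$-exceptional}\}+2\sum_{l=1}^j\delta_l\,1\{l=j\text{ or }I_{jk}\text{ is $l$-exceptional}\}.
\]
Indeed, if $I_{jk}$ is not $0$-exceptional, let $r<j$ be the largest integer for which it is not $r$-exceptional. The right side is then at least $2\Delta(r,j)\ge\zeta_{jk}$.

At any $x$, at most $12Y$ levels in $[l,3l]$ are heavy. Summing the last display over heavy levels gives
\[
\sum_{j\text{ heavy}}\zeta_j(x)\le Z_0+2\sum_{l\ge1}\delta_l(12Y+Z_l),
\]
and the right side has expectation at most $C$. If only levels $j\ge J$ are summed, the term with index $l$ can be omitted once $J$ exceeds $3l$ and the levels of all $l$-exceptional intervals. The tails of the series therefore tend to zero uniformly.
\end{proof}

\section{The lower bound}\label{app:lower}

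We use L\'evy's inequality \cite[Chapter 2]{LT}: if $F$ is a sum of independent symmetric random vectors, then the probability that some term has norm larger than $t$ is at most $2\PP(\|F\|>t)$. The same bound holds for the norm of any fixed subsum.

The proof below looks for a large value of the series along nested intervals on which the wavelets are bounded away from zero. Such nested intervals are used in \cite{EJV} to construct counterexamples.

\begin{proposition}\label{prop:lower}
Let $R,K\ge1$, let $D\subset[-R,R]$ be a closed interval, and let $\kappa\le j_0$ be an integer with $2^\kappa\min(1,|D|)\ge8R$. Suppose that $T_j=0$ unless $j_0\le j\le J$. For these levels let $G_{jk}$ be independent symmetric random continuous functions on $\R$, vanishing outside $[-R,R]$, such that
\[
\PP\big(\min_DG_{jk}>t\big)\ge T_j(t)/K,\qquad t\ge0.
\]
Then $F=\sum_{j,k}(G_{jk})_{[jk]}$ satisfies, with $c$ depending only on $K$,
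\[
\PP\{\|F\|\ge c(\A+\B)/\kappa\}\ge c,\qquad \E\|F\|\ge c\,\Gamma/\kappa .
\]
\end{proposition}

\begin{proof}
Call a number $s$ \emph{attained} if $\PP(\|F\|\ge cs)\ge c$ with a constant depending only on $K$.

1. \emph{Single terms.} By L\'evy's inequality,
\[
\PP(\|F\|>t)\ge\tfrac12(1-e^{-N(t)/K})\ge c\min\{1,N(t)\}.
\]
Thus $\E\|F\|\ge c\M$, and $t_0=L(0,J)$ is attained. Each term in \eqref{eq:A} and \eqref{eq:B} is at most $t_0$, so $\A$ and $\B$ are finite. It remains to bound $\A+\B$ by $C\kappa$ times an attained number.

2. \emph{Searches.} Write $G_{jk}=\varepsilon_{jk}G'_{jk}$, where $G'_{jk}$ has the law of $G_{jk}$ and the $\varepsilon_{jk}$ are independent signs. A search may inspect the $G'_{jk}$ freely and reads some of the signs, each choice depending only on what has already been seen. It starts from $[0,1]$ and proceeds in stages which use disjoint sets of levels. Stage $r$ replaces the current interval by a subinterval, and succeeds with probability at least $p$. On the new interval, the terms whose signs were read in stage $r$ have sum at least $s_r\ge0$ after a success, and sum zero after a failure. The numbers $s_r$ are deterministic.

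Let $x^*$ be the midpoint of the final interval and $s=\sum_rs_r$. The sum of $s_r$ over successful stages lies in $[0,s]$ and has mean at least $ps$. It is therefore at least $ps/2$ with probability at least $p/2$. Given all $G'_{jk}$ and the signs read, the unread signs remain independent and symmetric, so their contribution to $F(x^*)$ is nonnegative with probability at least $1/2$. Hence $\PP(\|F\|\ge ps/2)\ge p/4$.

We construct two searches with $p\ge c$. Put $S_{jk}=2^{-j}[k-R,k+R]$ and $D_{jk}=2^{-j}(k+D)\subset S_{jk}$. Call an interval \emph{$i$-large} if its length is at least $8R2^{-i}$. Then $[0,1]$ is $\kappa$-large and $D_{jk}$ is $(j+\kappa)$-large. For $j\ge i$, the left half of an $i$-large interval contains $S_{jk}$ for at least $2^{j-i}$ values of $k$.

3. \emph{The quantity $\B$.} Take disjoint windows with positive values of $L$ whose sum is at least $\B/2$. Discard those with left end less than $\kappa$; they contribute at most $\kappa t_0$. Number the others from left to right and keep the residue class modulo $\kappa+1$ with the largest sum. Consecutive retained windows are separated by at least $\kappa$ levels.

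The stage for a window $(i,i']$ starts from an $i$-large interval $I$ and has value $s_r=L(i,i')/2$. Among the pairs $(j,k)$ with $i<j\le i'$ and $S_{jk}$ in the left half of $I$, look for the first with $|G'_{jk}|>s_r$ on $D$. Since $\sum_{i<j\le i'}2^{j-i}T_j(s_r)>1$, one exists with probability at least $1-e^{-1/K}$. Read its sign. If $G_{jk}>s_r$ on $D$, which has conditional probability $1/2$, declare success and move to $D_{jk}$. In all other cases move to the right half of $I$. The new interval is $(i'+\kappa)$-large, as the next stage requires. Thus $\B\le C\kappa(t_0+s)$ with $s$ attained.

4. \emph{The quantity $\A$.} Take $(u_j)$ for which the sum in \eqref{eq:A} is at least $\A/2$. Discard the levels with $Q_j(u_j)=0$, and those with $u_j>j/16$, which contribute at most $16\B$ by Lemma~\ref{lem:blocks}. Let $n_0$ be least with $2^{n_0-3}\ge\kappa+\log_2K$. Discard also the levels below $2^{n_0}$, which contribute at most $C\kappa t_0$.

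For the remaining levels in $\Lambda_n$, the numbers $v_j=u_j+\log_2K$ are at most $2^{n-2}$ and have total at most $C2^n$. Split these levels into residue classes modulo $\kappa$ and pack each class. We obtain a set $\Lambda'_n\subset\Lambda_n$ of levels at mutual distance at least $\kappa$, with $\sum_{j\in\Lambda'_n}v_j\le2^{n-2}$, which carries at least a fraction $c/\kappa$ of the remaining sum over $\Lambda_n$. Keep the nonempty sets $\Lambda'_n$ with $n$ in the best residue class modulo 3.

The stage for $\Lambda'_n$ has value $\frac12\sum_{j\in\Lambda'_n}Q_j(u_j)$ and starts from a $2^{n-1}$-large interval. Cut this interval into $2^{2^{n-1}}$ equal parts, each $2^n$-large, and reserve one part. In each other part choose a chain $(j,k_j)_{j\in\Lambda'_n}$ such that the first $S_{jk_j}$ lies in that part and each later one lies in the preceding $D_{jk_j}$. This is possible because the levels are $\kappa$ apart. Read all signs in these chains.

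Call a chain good if $G_{jk_j}>Q_j(u_j)/2$ on $D$ for all $j\in\Lambda'_n$. The chains are good independently, each with probability at least $\prod_j2^{-v_j}\ge2^{-2^{n-2}}$, and there are at least $2^{2^{n-2}}$ of them. So there is a good chain with probability at least $1-1/e$. In that case declare success and move to the last $D_{jk_j}$ of the first good chain, where the terms of all other chains vanish. Otherwise move to the reserved part. The new interval is $(2^{n+1}+\kappa)$-large, hence $2^{n+2}$-large, as a stage with index $n+3$ or more requires.

Thus $\A\le32\B+C\kappa(t_0+s')$ with $s'$ attained. Together with step 3 this gives $\A+\B\le C\kappa\max(t_0,s,s')$.
\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:poisson}}\label{app:main}

\subsection{Compactly supported pieces}

Let $\|g\|_\rho$ be the sum of $\sup|g|$ and the H\"older seminorm of exponent $\rho$. Put $\psi_r(x)=\psi(x)(1-|x-r|)_+$ for $r\in\Z$, and $\psi^R=\sum_{|r|\le R}\psi_r$. Then $\sum_r\psi_r=\psi$, and $\psi^R=\psi$ on $[-R,R]$. Assumption W gives two bounds on an increment of $\psi$, and a geometric mean of them shows that for some $\rho,\eta>0$,
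\begin{equation}\label{eq:pieces}
\|\psi_r\|_\rho\le C(1+|r|)^{-1-\eta}.
\end{equation}

\begin{lemma}\label{lem:rad}
Let $(\omega_i)\in\ell^2$, let $\varepsilon_i$ be independent signs, and let $g_i$ be functions on $[0,1]$ with $\|g_i\|_\rho\le1$. Put $S=\sum_i\varepsilon_i\omega_i$. Then $G=\sum_i\varepsilon_i\omega_ig_i$ almost surely converges uniformly, $\E\|G\|\le2C_\rho\|\omega\|_2$, and
\[
\PP(\|G\|>C_\rho t)\le\tfrac14\PP(|S|>t)\quad\text{for } t\ge\|\omega\|_2/2 .
\]
For all $t\ge0$ the last inequality holds with $6$ in place of $1/4$.
\end{lemma}

\begin{proof}
Kahane's inequality $\PP(|S|>2t)\le4\PP(|S|>t)^2$ \cite[Chapter 2]{Kah} and Hoeffding's inequality give, for $t\ge\|\omega\|_2/2$ and $y\ge2$,
\[
\PP(|S|>yt)\le4\PP(|S|>yt/2)^2\le8e^{-y^2/32}\,\PP(|S|>t).
\]
Suppose first that the sum is finite. With $x_l=2^{-l}\lfloor2^lx\rfloor$ for $x\in[0,1)$, write $G(x)=G(0)+\sum_{l\ge1}\{G(x_l)-G(x_{l-1})\}$. Counting $G(0)$ as $l=0$, the $l$th term is one of at most $2^l$ Rademacher sums, with coefficients at most $2^{-l\rho}|\omega_i|$ in modulus. Decreasing the moduli of the coefficients at most doubles the tail of a Rademacher sum \cite[Theorem 4.4]{LT}. Therefore
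\[
\PP\Big(\|G\|>yt\sum_{l\ge0}2^{-l\rho/2}\Big)\le16\sum_{l\ge0}2^l\exp(-2^{l\rho}y^2/32)\,\PP(|S|>t).
\]
A large $y$ gives the tail bound, and integration gives the bound on the expectation. Infinite sums consequently converge in probability, and hence almost surely by independence. The same chaining then applies to them. The last statement follows from the Paley--Zygmund bound
\begin{equation}\label{eq:PZ}
\PP(|S|>\|\omega\|_2/2)\ge3/16\qquad(\omega\ne0).\qedhere
\end{equation}
\end{proof}

We now treat the two models together. Let $f_j[g]$ be the $j$th level sum in which $\psi$ is replaced by $g$ and each amplitude, $X_{jk}$ or $\omega$, is multiplied by an independent sign. Put $F_J[g]=\sum_{j\le J}f_j[g]$. Let $\A_J,\B_J,\Gamma_J$ be computed from the levels $j\le J$; they increase to $\A,\B,\Gamma$.

\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item If $g$ vanishes outside $[r-1,r+1]$, where $r\in\Z$, then $|f_j[g]|\le C\|g\|_\rho\sum_k\zeta_{jk}(1_{[-2,2]})_{[jk]}$, with independent $\zeta_{jk}$ satisfying $\PP(\zeta_{jk}>t)\le6T_j(t)$.
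\item For $R\ge C$ and $j_0\ge C\log R$,
\[
\PP\{\|F_J[\psi^R]\|\ge c(\A_J+\B_J)/\log R\}\ge c,\qquad \E\|F_J[\psi^R]\|\ge c\,\Gamma_J/\log R .
\]
\end{enumerate}
The constants depend only on $\psi$.
\end{lemma}

\begin{proof}
Multiplying $\psi$ by a constant, assume that $\psi(x_0)=1$ for some $x_0$.

In the orthogonal model, part 1 follows by shifting $k$ by $r$. For part 2 apply Proposition~\ref{prop:lower} to $G_{jk}=2\varepsilon_{jk}X_{jk}\psi^R$, with $K=2$, a fixed interval $D$ on which $\psi\ge1/2$, and $\kappa\le C\log R$.

In the Poisson model, the map $b\mapsto b+s/a$ preserves the intensity for every $s\in\R$. So we may translate $g$ freely, and take $r=0$ in part 1 and $x_0=0$ in part 2. Write the points with $2^j\le a<2^{j+1}$ and $b\in I_{jk}$ as $(2^ju_i,2^{-j}(k+v_i),\omega_i)$, where $u_i\in[1,2)$ and $v_i\in[0,1)$. Then
\[
f_j[g]=\sum_k(G_{jk})_{[jk]},\qquad G_{jk}(y)=\sum_i\varepsilon_i\omega_i\,g(u_i(y-v_i)).
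\]
The $G_{jk}$ are independent and symmetric, $(\omega_i)\in\ell^2$ almost surely, and $\sum_i\varepsilon_i\omega_i$ has the law \eqref{eq:ID}. In part 1, $G_{jk}$ vanishes outside $[-2,2]$. The claim follows from Lemma~\ref{lem:rad}, rescaled to this interval and applied conditionally on the points.

For part 2 we restrict the points to small boxes, as in \cite{ASS00}. Fix an integer $q$, retain only the points with $v_i<1/q$, and let $D=[0,1/q]$. By L\'evy's inequality it suffices to bound the retained sum from below. Let $G_{jk}$ and $S=\sum_i\varepsilon_i\omega_i$ now refer to the retained points. For $z\in[0,1]$,
\[
G_{jk}(z/q)=S+\sum_i\varepsilon_i\omega_ih_i(z),\qquad h_i(z)=\psi(u_i(z/q-v_i))-1 .
\]
Choose $q$, depending only on $\psi$, so that $\|h_i\|_\rho\le Cq^{-\rho}\le1/(2C_\rho)$. Given the points, put $t'=\max(t,\|\omega\|_2/2)$. By Lemma~\ref{lem:rad} and \eqref{eq:PZ}, conditionally on the points,
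\[
\PP\big(\min_DG_{jk}>t/2\big)\ge\PP(S>t')-\tfrac14\PP(|S|>t')=\tfrac14\PP(|S|>t')\ge\tfrac3{64}\PP(|S|>t).
\]
Unconditionally, $X_j$ has the law of a sum of $q$ independent copies of $S$, so $\PP(|S|>t/q)\ge T_j(t)/q$. Proposition~\ref{prop:lower} therefore applies to $2qG_{jk}$, with $K=64q/3$ and $\kappa\le C\log R$.
\end{proof}

In the Poisson model, Lemma~\ref{lem:rad} and \eqref{eq:pieces} also show that the signed sum at level $j$ over $\epsilon'<|\omega|\le\epsilon$ has expected norm at most $C2^j(\int_{|\omega|\le\epsilon}\omega^2d\nu_j)^{1/2}$. Thus $f_j[\psi]$ exists and equals $\sum_rf_j[\psi_r]$.

\subsection{Series with random signs}

\begin{lemma}\label{lem:signed}
In both models, if $j_0$ is large enough, depending only on $\psi$, then
\begin{equation}\label{eq:signed}
c\,\Gamma_J\le\E\|F_J[\psi]\|\le C\,\Gamma_J,
\end{equation}
and the following are equivalent: (a) $\A+\B<\infty$; (b) the sequence $\|F_J[\psi]\|$ is bounded in probability; (c) $F_J[\psi]$ almost surely converges uniformly.
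\end{lemma}

\begin{proof}
Lemma~\ref{lem:pieces} and Proposition~\ref{prop:upper} give $\E\|F_J[\psi_r]\|\le C\|\psi_r\|_\rho\Gamma_J$. By \eqref{eq:pieces} this yields the upper bound in \eqref{eq:signed}. If $\Gamma_J<\infty$, it also yields
\[
\E\|F_J[\psi]\|\ge\E\|F_J[\psi^R]\|-\sum_{|r|>R}\E\|F_J[\psi_r]\|\ge\Big(\frac c{\log R}-CR^{-\eta}\Big)\Gamma_J .
\]
Fix $R$ so that the bracket is positive. Then fix $j_0\ge C\log R$ so large that $\|\psi_{(a,b)}\|$ and $\|\psi^R_{(a,b)}\|$ lie between two positive constants for $a\ge2^{j_0}$. If $\Gamma_J=\infty$, then $\E|X_j|=\infty$ for some $j\le J$. The largest amplitude at that level is then not integrable, and $\E\|F_J[\psi]\|=\infty$ by L\'evy's inequality. This proves \eqref{eq:signed}, which also holds for $\psi^R$.

Let $\Gamma^\lambda$ be the quantity $\Gamma$ for the model in which amplitudes larger than $\lambda$ in modulus are deleted. We show that (b) and (c) are equivalent to
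\begin{quote}
($*$) for some $\lambda$, almost surely only finitely many amplitudes exceed $\lambda$ in modulus, and $\Gamma^\lambda<\infty$.
\end{quote}

Under ($*$), in the truncated model each series $\sum_j|f_j[\psi_r]|$ converges uniformly, with expected norm at most $C\|\psi_r\|_\rho\Gamma^\lambda$. Summing over $r$ and restoring the finitely many deleted terms gives (c). Clearly (c) implies (b).

Under (b), L\'evy's inequality shows that for some $\lambda$, with positive probability, no amplitude exceeds $\lambda$. By independence, the expected number of amplitudes exceeding $\lambda$ is finite. The truncated sums are then also bounded in probability, and their terms have norm at most $C\lambda$.

Hoffmann-J{\o}rgensen's inequality \cite[Proposition 6.8]{LT} states that a finite sum $F$ of independent symmetric vectors $Y_i$ satisfies $\E\|F\|\le6t+6\,\E\max_i\|Y_i\|$ whenever $\PP(\|F\|>t)\le1/24$. To apply it to a Poisson sum of finite intensity, split the sum into $q$ independent identically distributed parts and let $q\to\infty$; the upper limit of $\E\max_i\|Y_i\|$ is at most $C\lambda$. Infinite intensities follow by L\'evy's inequality and Fatou's lemma. Thus in both models the truncated sums have bounded expected norms, and \eqref{eq:signed} gives $\Gamma^\lambda<\infty$.

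Condition ($*$) does not involve $\psi$, so in (b) and (c) we may replace $\psi$ by $\psi^R$. For $\psi^R$, which has finitely many pieces, (a) implies (c) by part 1 of Lemma~\ref{lem:pieces} and Proposition~\ref{prop:upper}. Part 2 of that lemma shows that (b) implies (a).
\end{proof}

\subsection{Removing the signs}

Let $S_J=\sum_{j\le J}f_j$, and let primes denote independent copies.

\begin{lemma}\label{lem:local}
In either model, suppose that with positive probability the series is bounded on some arc. Then it is almost surely bounded on $\T$, in one fixed sense of Definition~\ref{def:bdd}, and $\|S_J-S'_J\|$ is bounded in probability.
\end{lemma}

\begin{proof}
For one of the three senses and one arc with dyadic end points, boundedness has positive probability. The $f_j$ are independent and continuous, so this is a tail event and has probability one. The law of $(f_j)_{j\ge i}$ is invariant under translation by $2^{-i}$, and finitely many dyadic translates of the arc cover $\T$. This proves the first claim.

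The second claim is clear for the first sense. For the other two, let $g$ be the bounded limit of $S_J-S'_J$. Reversing the signs of all symmetrised levels above $J$ gives a function $g^*$ with the same law, and $S_J-S'_J=(g+g^*)/2$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poisson}]
Let $F$ be the sum of the terms of \eqref{eq:poisson} with $(a,\omega)$ in a set of finite $\nu$-measure, and let $F^\pm$ be the same sum with random signs. Comparing intensities, $F-F'$ has the law of a sum of two independent copies of $F^\pm$. We claim that
\begin{equation}\label{eq:desym}
\PP(\|F^\pm\|>2t)\le4\PP(\|F\|>t),\qquad \PP(\|F\|>6t)\le4\PP(\|F^\pm\|>t).
\end{equation}
The first inequality follows from L\'evy's inequality. The second is trivial if $\nu$ is symmetric, so let $\int\psi=0$. Put $p=\PP(\|F-F'\|>2t)$, so that $p\le2\PP(\|F^\pm\|>t)$. We may assume $p<1/2$. By Fubini's theorem there is a continuous $h$ with $\int_\T h=0$ and $\PP(\|F-h\|>2t)\le p$. By stationarity the same holds for every translate of $h$. Two events of probability larger than $1/2$ intersect, so $\|h-h(\cdot+s)\|\le4t$ for all $s$. Averaging over $s$ gives $\|h\|\le4t$, and hence $\PP(\|F\|>6t)\le p$.

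By \eqref{eq:desym}, the approximations defining $f_j$ are Cauchy in probability, so $f_j$ exists. The inequalities pass to limits in probability. If $\A+\B<\infty$, then Lemma~\ref{lem:signed} and \eqref{eq:desym} show that $S_J$ converges in $C(\T)$ in probability, and hence almost surely. They also give $\E\|f\|\asymp\sup_J\E\|F_J[\psi]\|\asymp\Gamma$.

Conversely, suppose that with positive probability the series is bounded on some arc. Lemma~\ref{lem:local} and L\'evy's inequality give condition (b) of Lemma~\ref{lem:signed}, so $\A+\B<\infty$.
\end{proof}

The orthogonal model is not stationary, and its medians contribute a deterministic series. We control this by a Riesz product, as in Sidon's theorem on lacunary series.

\begin{lemma}\label{lem:sidon}
If $\Psi$ is continuous and satisfies \eqref{eq:Psi}, then $\|\sum_jm_j\Psi(2^j\cdot)\|\ge c\sum_j|m_j|$ for all finite real sequences $(m_j)$.
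\end{lemma}

\begin{proof}
Normalise so that $\|\Psi\|=1$. Let $P_j(x)=1+\frac12\operatorname{sign}(m_j)\Psi(2^jx)$ and $P=\prod_jP_j>0$. By \eqref{eq:Psi}, $\Psi(2^j\cdot)$ is orthogonal to all functions of period $2^{-j-1}$. Integrating out the factors in increasing order of $j$ gives $\int P=1$ and
\[
\int m_j\Psi(2^jx)P(x)\,dx=\frac{|m_j|}2\int\Psi(2^jx)^2\prod_{i>j}P_i(x)\,dx .
\]
Choose a dyadic interval of length $2^{-l}$, $l\ge1$, on which $|\Psi|\ge1/2$. Then $|\Psi(2^jx)|\ge1/2$ on a union of dyadic intervals of length $2^{-j-l}$ with total measure $2^{-l}$. On each of these, $\prod_{i\ge j+l}P_i$ has mean one, and the factors with $j<i<j+l$ are at least $1/2$. The last integral is thus at least $4^{-l-1}$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\A+\B<\infty$, Proposition~\ref{prop:upper} with $g=|\psi|$ gives the convergence statement and the upper bound in \eqref{eq:twosided}.

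Suppose that with positive probability the series is bounded on some arc. Let tildes denote quantities computed from $X_j-X'_j$. Lemmas \ref{lem:local} and \ref{lem:signed} give $\tilde\A+\tilde\B<\infty$. Let $m_j$ be a median of $X_j$, so that $\PP(|X_j-m_j|>t)\le2\tilde T_j(t)$. By Proposition~\ref{prop:upper},
\[
U=\sum_j\sum_k|X_{jk}-m_j|\,|\psi|_{[jk]}
\]
almost surely converges uniformly, and $\E\|U\|\le C\tilde\Gamma$. Since $\sum_k\psi_{[jk]}=\Psi(2^j\cdot)$, the deterministic series $\sum_jm_j\Psi(2^j\cdot)$ is bounded on $\T$ in one of the three senses.

Its partial sums are then uniformly bounded. Indeed, suppose it converges to a bounded $g$, and average over the translations by multiples of $2^{-J-1}$. By \eqref{eq:Psi}, this removes the terms with $j\le J$ and preserves the others, so the $J$th partial sum has norm at most $2\|g\|$. Lemma~\ref{lem:sidon} now gives $\sum_j|m_j|<\infty$. Since
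\begin{equation}\label{eq:last}
\|F_J[\psi]\|\le\|U\|+C\sum_j|m_j|,
\end{equation}
Lemma~\ref{lem:signed} gives $\A+\B<\infty$. This proves part 2.

The preceding argument applies in particular when $\A+\B<\infty$. In that case Lemma~\ref{lem:sidon} gives $c\sum_j|m_j|\le\|f\|+\|U\|$. By \eqref{eq:signed} for the symmetrised series,
\[
\E\|U\|\le C\tilde\Gamma\le C\sup_J\E\|S_J-S'_J\|\le C\,\E\|f-f'\|\le C\,\E\|f\| .
\]
Now \eqref{eq:signed} and \eqref{eq:last} give $\Gamma\le C\,\E\|f\|$.
\end{proof}

\section{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{th:simple}]
1. We have $N(t)=\E\sum_j2^j\pi_j1\{\sqrt{C_1}\,|\xi|>t\,2^{(\alpha-1)j/2}\}$. If the stated condition fails, this is infinite for small $t$. If it holds, $N(t)=O(t^{-\ell})$ as $t\to0$ for some $\ell>0$. Remark~\ref{rem:compute} applies.

2. For large $x$ we have $2^{-Cx^m}\le\PP(|\xi|>x)\le2^{-cx^m}$. We may disregard finitely many levels.

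Let $\beta=0$. Then $\A\ge\sum_jQ_j(1)=c\sum_j\sigma_j$. Conversely, $Q_j(u)\le C\sigma_j(1+u)$, so $a_n\le C2^n\sigma_{2^n}$. For $t=C\sum_{i<j\le J}\sigma_j$ and $i<j\le J$ we have $t\ge C(j-i)\sigma_j$, so $T_j(t)\le4^{-(j-i)}$. Thus $L(i,J)\le t$ and $\B\le C\sum_j\sigma_j$.

Let $0<\beta<1$. The stated condition is equivalent to $\sum_nb_n<\infty$, where $b_n=2^{n/m}\sigma_{2^n}$. Since $Q_j(u)=0$ for $u\le\beta j$, the sum defining $a_n$ has at most $1/\beta$ nonzero terms, and $a_n\le Cb_n$. Also $L(i,J)\le C\max_{i<j\le J}j^{1/m}\sigma_j$, and $L(i,J)=0$ unless $i\le(1-\beta)J+C$. Each $\Lambda_n$ meets a bounded number of disjoint windows with the latter property, so $\B\le C\sum_nb_n$. Conversely, choose $r$ with $2^{-r}\le(1-\beta)/2$. For large $n$,
\[
L(2^{n-r},2^n)\ge Q_{2^n}(2^n-2^{n-r})\ge cb_n .
\]
These windows form $r$ families of disjoint windows, so $\B<\infty$ implies $\sum_nb_n<\infty$.

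Let $\beta=1$. Then $\A=0$, and
\[
\sum_{i<j\le J}2^{j-i}T_j(t)=2^{-i}\sum_{i<j\le J}\PP\{|\xi|>(t/s_j)(\log j)^{1/m}\}.
\]
For $t=Cs_{i+1}$ the $j$th probability is at most $j^{-2}$, so $L(i,J)\le Cs_{i+1}$. Moreover $L(i,J)=0$ if $J\le2^i$. Hence the left ends $i<i'$ of two disjoint windows with $L>0$ satisfy $i'>2^i$, and $\sum_ns_{e_n}<\infty$ implies $\B<\infty$. For $t=cs_J$ and large $j\le J$, the $j$th probability is at least $J^{-1/2}$. Hence $L(e_n,e_{n+2})\ge cs_{e_{n+2}}$ for large $n$. Considering even and odd $n$ separately gives the converse.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The proof of Theorem~\ref{th:main} uses only Assumption W and \eqref{eq:Psi}, and \eqref{eq:Psi} passes from $\psi$ to $\psi^{(m)}$. Apply the theorem to the differentiated series. Since all $f_j$ have mean zero, uniform convergence of that series implies convergence of $\sum_jf_j$ in $C^m(\T)$. This proves part 1.

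For part 2, $S_{J-1}$ is the projection of $f$ on the $J$th multiresolution space. The projection kernel reproduces constants, vanishes at distance more than $C2^{-J}$ from the diagonal, is bounded by $C2^J$, and has derivative bounded by $C4^J$. Hence $\|f-S_{J-1}\|+2^{-J}\|\frac{d}{dx}S_{J-1}\|$ is at most a constant times the modulus of continuity of $f$ at $2^{-J}$. The reverse inequality follows from the triangle inequality. Apply \eqref{eq:twosided} to the two terms, with $\psi$ and $\psi'$ respectively.
\end{proof}

\begin{lemma}\label{lem:post}
Let $\mu$ be a law on $\R$ with median zero, let $T(t)=\mu\{|\theta|>t\}$, and let $q\ge0$ satisfy $T(q)\le1/2$. Let $Y=\theta_0+sZ$ with $Z\sim N(0,1)$, and draw $\theta^*$ from the posterior for the prior $\mu$ and the likelihood $N(\theta,s^2)$. Then for all $s>0$, $t\ge0$ and $r\ge1$,
\[
\PP_{\theta_0}(|\theta^*|>t+q+5r^2|\theta_0|)\le9T(t)+4e^{-r^2/2}.
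\]
\end{lemma}

\begin{proof}
By the monotone likelihood ratio property, $\PP_\theta(\theta^*>t)$ is nondecreasing in $\theta$. Its integral with respect to $\mu$ is $\mu(t,\infty)$, and $\mu[0,\infty)\ge1/2$. Hence $\PP_0(\theta^*>t)\le2\mu(t,\infty)$. The lower tail is handled in the same way, so $\PP_0(|\theta^*|>t)\le2T(t)$.

If $r|\theta_0|\le s$, the likelihood ratio of $\theta_0$ to $0$ is at most $e^{3/2}$ on the event $|Z|\le r$. Therefore $\PP_{\theta_0}(|\theta^*|>t)\le2e^{3/2}T(t)+2e^{-r^2/2}$, and $2e^{3/2}<9$.

If $s<r|\theta_0|$, then $|Y|\le2r^2|\theta_0|$ on the event $|Z|\le r$. The set $\{|\theta-Y|\le q+|Y|\}$ has prior mass at least $1/2$, so the set $\{|\theta-Y|>q+|Y|+rs\}$ has posterior mass at most $2e^{-r^2/2}$. Outside an event of probability $4e^{-r^2/2}$ we thus have $|\theta^*|\le q+2|Y|+rs\le q+5r^2|\theta_0|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:post}]
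1. Let $X^*_{jk}$ be the amplitudes of a posterior draw. Under the joint law of the data and the draw, they are independent. Apply Lemma~\ref{lem:post} with $r^2=4j$. The variables $(|X^*_{jk}|-Q_j(1)-20jd_j)_+$ are stochastically dominated by independent $[0,\infty]$-valued variables $\zeta_{jk}$ with
\[
\PP(\zeta_{jk}>t)=\min\{1,9T_j(t)+4e^{-2j}\},
\]
whose laws do not depend on $n$. Almost surely only finitely many $\zeta_{jk}$ are infinite, and Proposition~\ref{prop:upper} applies to $\zeta_{jk}1\{\zeta_{jk}<\infty\}$ with $K=9$. Also $\sum_jQ_j(1)\le\A$. It follows that
\[
\lim_{J\to\infty}\sup_n\PP\Big(\Big\|\sum_{j>J}\sum_k|X^*_{jk}|\,|\psi|_{[jk]}\Big\|>\epsilon\Big)=0\qquad\text{for every }\epsilon>0.
\]
The tail of the series of $f_0$ also tends to zero uniformly. Each of the finitely many $X^*_{jk}$ with $j\le J$ converges in probability to its true value as $n\to\infty$, because every neighbourhood of that value has positive prior mass. This proves part 1.

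2. For square summable coefficient sequences the laws of $y$ are mutually absolutely continuous. By Bayes' formula, the posterior is almost surely absolutely continuous with respect to the prior. Under the prior the series converges to $f$ in $L^2$, and hence in measure. Part 2 of Theorem~\ref{th:main} gives the result.
\end{proof}

\end{document}
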